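# Evaluating Symmetric Convex Functions via Multi-Armed Bandits Takes Θ(n log² n/ε²) Pulls

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many noisy coordinate queries are needed to evaluate a symmetric convex function at an unknown point $\mu\in\mathbb R^n$. We construct a symmetric norm, 1-Lipschitz in Euclidean distance, for which every adaptive algorithm needs $\Omega(n\log^2 n/\varepsilon^2)$ queries to reach accuracy $\varepsilon$. We match this bound with one algorithm whose output is accurate for all symmetric convex 1-Lipschitz functions at once. If either symmetry or convexity is dropped, nearly $n^2/\varepsilon^2$ queries can be necessary. For smooth symmetric convex functions we deduce a gradient-dependent rate that is optimal up to logarithms. It extends and refines the rate that Baharav, Cheng, Pilanci and Tse obtained for $\|\mu\|_2^2$.

## 1 Introduction

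Many useful summaries of a collection of unknown quantities ignore their labels. Examples include the sum of the $k$ largest failure rates in a system, the mean absolute deviation of a set of treatment effects, and the $\ell_p$ norm of a matrix-vector product. All are symmetric convex functions. When the quantities can only be measured one at a time and with noise, one would like to evaluate such a summary at much less than the cost of learning the whole vector.

Baharav et al. (2022) cast function evaluation as a bandit problem with one arm per coordinate. Suppose $f$ has an $L$-Lipschitz gradient, and let $H=\|\nabla f(\mu)\|_1$. Their algorithm is $\varepsilon$-accurate with probability $1-\delta$ after

$$O\left(\frac{H^2\log(1/\delta)}{\varepsilon^2}+\frac{n^2L\log(n/\delta)}{\varepsilon}\right)$$

pulls. For $f=\|\cdot\|_2^2$ they subtract the bias exactly, which reduces $n^2$ to $n^{3/2}$. They ask which other classes of functions permit an improvement.

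We show that all symmetric convex functions do, and we find the limit of the improvement. Smoothness is not needed: the worst-case cost over 1-Lipschitz functions in this class is $\Theta(n\log^2n/\varepsilon^2)$. For smooth functions in the class it is, up to logarithms and one pull per arm,

$$\frac{H^2}{\varepsilon^2}+\frac{n(LH)^{2/3}}{\varepsilon^{4/3}}+\frac{nL}{\varepsilon}.$$

The two logarithms in the first rate have different sources. A symmetric convex function is controlled by the sums of the $k$ largest coordinates. The values of $k$ fall into about $\log n$ dyadic blocks, whose errors add in squares. Each block therefore needs normalized accuracy $\varepsilon/\sqrt{\log n}$, at a cost of $n\log n/\varepsilon^2$. The second logarithm arises because pulls spent on one block cannot in general serve the others. Our hard norm forces an algorithm to pay both factors, even though it reports only one number.

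### 1.1 Outline

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the algorithm, Section 5 the matching lower bound, and Section 6 the extension to smooth functions. Section 7 lists open questions. Complete proofs are in the appendices.

## 2 Related work

### 2.1 Functionals of a Gaussian mean

Under uniform sampling, $\|\mu\|_1/\sqrt n$ requires order $n^2/(\varepsilon^2\log n)$ samples for root mean squared error $\varepsilon$ (Cai and Low, 2011). Adaptive coordinate sampling is known to help in signal detection (Castro, 2014) and in comparing two ordered vectors (Saad et al., 2023). For linear measurements, Maiti et al. (2026) treat the Euclidean norm and Meisami (2026) treats the $\ell_1$ norm.

The idea of building a code into a functional, so that evaluating it is as hard as learning many parameters, appears in Nemirovski (2000) and Koltchinskii and Zhilova (2021). We implement it inside a symmetric norm, using small-bias sets (Naor and Naor, 1993).

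### 2.2 Nested simulation and infinitely many arms

Wang et al. (2022) estimate the mean, median, maximum and trimmed mean of a population of arms. Giles and Haji-Ali (2019) estimate risk measures by adaptive multilevel sampling. Our one-arm estimator is a randomized multilevel estimator in the style of Rhee and Glynn (2015).

The closest techniques are those of Lee and Valiant (2021) and Nguyen (2027). Lee and Valiant decompose the information in an adaptive experiment coin by coin, and exhibit a logarithmic advantage for adaptivity. Nguyen uses alternatives at many scales and screening near a kink, tracing both ideas to preprints of Dewasurendra. We use all of these ideas, and our Lemma 8 plays the role of Nguyen's Lemma 2. These works estimate particular functionals of a population. We control a whole class simultaneously, on a finite vector with unbounded entries, and determine its worst-case cost.

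### 2.3 Symmetric norms

Controlling symmetric norms by top-$k$ sums is classical majorization theory; see Chakrabarty and Swamy (2019) for algorithmic uses. Błasiok et al. (2017) give sketches for symmetric norms in the streaming model.

## 3 Problem Formulation

A pull of arm $i\in[n]$ returns $\mu_i$ plus independent $\mathcal N(0,1)$ noise. An algorithm *succeeds within $T$ pulls at $\mu$* if, with probability at least $2/3$, it stops after at most $T$ pulls with an answer within $\varepsilon$ of $f(\mu)$. It is *nonadaptive* if its pull counts depend only on its private randomness.

A function is *symmetric* if it is invariant under permutations of coordinates. Symmetric norms are also invariant under sign changes. Let $\mathcal F_n$ be the class of symmetric convex functions on $\mathbb R^n$ that are 1-Lipschitz in $\|\cdot\|_2$, and define the pseudometric

$$d(x,y)=\sup_{f\in\mathcal F_n}|f(x)-f(y)|.$$

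Write $x^\downarrow=(x_{(1)},\dots,x_{(n)})$ for the decreasing rearrangement of $x$. Put $S_k(x)=\sum_{i\le k}x_{(i)}$, $S(x)=(S_k(x))_{k\le n}$, and $\Phi_x(t)=\sum_i(x_i-t)_+$. We use the standard identity (Rockafellar and Uryasev, 2000)

$$S_k(x)=\min_t\{kt+\Phi_x(t)\},\tag{1}$$

in which $t=x_{(k)}$ attains the minimum. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $Z$ denotes a standard normal variable.

## 4 Adaptive Sampling Scheme

For a vector $e$ of errors in the top-$k$ sums, define

$$\|e\|_*^2=\sum_{j=0}^{\lceil\log_2n\rceil}2^{-j}\max_{2^{j-1}<k\le\min(2^j,n)}e_k^2 .$$

Lemma 2 shows that it suffices to estimate $S(\mu)$ and $S(-\mu)$ in this norm. By (1), we can do so by estimating the function $\Phi_\mu$, which has one term per arm.

Algorithm 1 estimates one such term. Each stage costs four times as much as the previous one and is ordinarily reached a quarter as often. An arm that repeatedly appears to exceed a threshold has its survival probability raised, by a factor of at most $B$.

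> **Algorithm 1: One-arm estimator**
>
> **Input:** arm $i$, threshold $t_0$, integers $p,M\ge1$, cap $B\ge1$, shift $\lambda$.
>
> 1. Draw $U\sim\mathrm{Unif}[0,1]$. Set $P_0=1$ and $\sigma_\ell=2^{-\ell}p^{-1/2}$.
> 2. For $\ell=0,\dots,M$, as long as $U\le P_\ell$:
>    - Form two independent averages $X_\ell,X'_\ell$, each of $p4^\ell$ fresh pulls.
>    - Set $Y_\ell=X'_\ell-\lambda\sigma_\ell$ and $W_\ell=1/P_\ell$.
>    - If $X_\ell>t_0+2\sigma_\ell$, set $P_{\ell+1}=\min(P_\ell,B4^{-\ell-1})$. Otherwise set $P_{\ell+1}=4^{-\ell-1}$.
> 3. Set $W_\ell=0$ for all stages not run, including $\ell=M+1$.
> 4. Return $\phi_i(t)=\sum_{\ell=0}^M(W_\ell-W_{\ell+1})(Y_\ell-t)_+$.

A higher threshold leaves fewer arms above it, so it permits a larger cap. Algorithm 2 uses $O(\log\log n)$ thresholds. Each serves one dyadic block of ranks, except the last, which serves all remaining blocks. We state it for $n$ above a universal constant, since uniform sampling suffices for bounded $n$.

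> **Algorithm 2: Estimating all top-$k$ sums**
>
> Set $J=\lceil\log_2n\rceil$ and $s_*=\lceil2\log_2J\rceil$. For $s=1,\dots,s_*$:
>
> 1. Set $K_s=2^{J+1-s}$. If $s<s_*$, set $j_s=J+1-s$ and $p_s=\lceil J/(\varepsilon s)^2\rceil$. If $s=s_*$, set $j_s=0$ and $p_s=\lceil J/\varepsilon^2\rceil$.
> 2. Obtain a threshold $t_s$ from the pilot sample of Lemma 4.
> 3. Run Algorithm 1 independently on every arm, with $t_0=t_s$, $p=p_s$, $M=2J$, $B=2^s$ and $\lambda=4\sqrt{J+1-j_s}$. Put $\widehat\Phi_s=\sum_i\phi_i$.
> 4. Choose $x^s\in[t_s,\infty)^n$ that minimizes, to within $1/p_s$,
> $$\mathcal E_s(x)=\sum_{j\ge j_s}2^{-j}\sup_{t\ge x_{(2^j)}}\big(\widehat\Phi_s(t)-\Phi_x(t)\big)^2,$$
> where $x_{(m)}:=t_s$ for $m>n$.
> 5. Output $\widehat S_k=S_k(x^s)$ for $2^{j_s-1}<k\le\min(K_s,n)$.

**Theorem 1.** *Let $n\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. There is an algorithm that always uses at most*

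$$O\left(\frac{n\log^2(2n)\log(1/\delta)}{\varepsilon^2}\right)$$

*pulls, in $O(\log 2n)$ batches, and returns $\hat\mu$ such that, with probability at least $1-\delta$,*

$$|f(\hat\mu)-f(\mu)|\le\varepsilon\qquad\text{for all }f\in\mathcal F_n .$$

The proof is in Appendix B. We bound the total variation of each arm's error as a function of $t$. This controls all values of $t$ without a union bound, which would cost another logarithm. A deterministic argument then converts the error in $\Phi_\mu$ into error in the top-$k$ sums.

## 5 Lower Bound

Theorem 1 cannot be improved at constant confidence, even when the function is a single norm known in advance.

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large $n$, some symmetric norm $f^\star\in\mathcal F_n$ has the following property. For every $\varepsilon>0$, an algorithm for $f^\star$ that succeeds within $T$ pulls at every $\mu$ has*

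$$T\ge c\,n\log^2n/\varepsilon^2 .$$

*If the algorithm is nonadaptive, then $T\ge c\,n\log^3n/\varepsilon^2$.*

The proof is in Appendix C. We hide $\Theta(\log n)$ bits in the numbers of arms at geometrically spaced heights. The norm is a maximum of weighted top-$k$ norms, and its value tells whether the bits form a codeword or lie far from the code. After we reveal some extra information, the posterior of the bits is nearly a product distribution. Deciding membership in a small-bias code then requires $\Omega(\log n)$ information about the individual bits. Each pull supplies $O(\varepsilon^2/(n\log n))$ information, summed over all bits.

By comparison, every symmetric norm with Lipschitz constant exactly 1 needs $\Omega(n/\varepsilon^2)$ pulls. Take $v$ with $\|v\|_2=f(v)=1$. The KL divergence between the transcripts at $0$ and at a permutation of $3\varepsilon v$ averages at most $9\varepsilon^2T/(2n)$ over permutations, and it must be at least a constant. For $\varepsilon\le1$, median elimination attains this order for $\ell_\infty$ (Even-Dar et al., 2002). The cost of every such norm therefore lies between $n/\varepsilon^2$ and $n\log^2n/\varepsilon^2$, and both ends occur.

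### 5.1 Gain of adaptivity

Theorem 1 improves on uniform sampling by a factor of nearly $n$, already for $\|\mu\|_1/\sqrt n$. Most of this gain comes from randomizing the allocation: a nonadaptive variant uses $O(n\log^4n/\varepsilon^2)$ pulls (Appendix B.3). Theorem 2 shows that feedback is nevertheless necessary to reach the optimal rate.

### 5.2 Dropping symmetry or convexity

Meisami (2026, Theorem 1(a) and Remark 2) considers adaptively chosen measurements $\langle v,\theta\rangle+Z$ with $v\in\{\pm n^{-1/2}\}^n$. At any fixed error probability below $1/2$, estimating $\|\theta\|_1/\sqrt n$ to accuracy $\varepsilon$ requires $\Omega(n^2/(\varepsilon^2\log n))$ such measurements, even for $\theta$ in a suitable bounded set.

Let $n$ be a power of two and let $\mathsf H$ be an orthogonal Hadamard matrix. Pulls are measurements of this kind for $\theta=\mathsf H\mu$, so the bound applies to the convex 1-Lipschitz function $f(\mu)=\|\mathsf H\mu\|_1/\sqrt n$. It also applies to the symmetric 1-Lipschitz function $f(\mu^\downarrow-b)$, where $b$ is decreasing with large gaps, since that function equals $f(\mu-b)$ on a large ball around $b$. Neither hypothesis of Theorem 1 can therefore be removed.

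## 6 Algorithmic Extensions

### 6.1 Smooth functions

The gradient of a symmetric convex function is ordered like its argument. Its largest entries in absolute value therefore belong to the extreme arms, which Algorithm 3 samples most heavily.

> **Algorithm 3: Smooth symmetric convex functions**
>
> For $r=1,2,\dots$, set $T=n2^r$ and do the following.
>
> 1. Sample uniformly to obtain $x$ with $\|x-\mu\|_\infty\le\sqrt{n/T}$, with failure probability at most $\delta/(4r^2)$.
> 2. Rank the arms by $x$. For $b\ge0$, let $I_b$ contain the arms whose rank $k$ satisfies $2^b\le\min(k,n+1-k)<2^{b+1}$.
> 3. Apply Theorem 1 to each nonempty $I_b$, with accuracy $\rho_b=\sqrt{2^b/T}$ and failure probability $\delta/(4nr^2)$. Combine the outputs into $\hat\mu$.
> 4. Return $f(\hat\mu)$ if $|f(y)-f(\hat\mu)|\le\varepsilon$ for every $y$ with $d(y_{I_b},\hat\mu_{I_b})\le\rho_b$ for all $b$.

**Theorem 3.** *Let $f$ be symmetric and convex with $L$-Lipschitz gradient, and put $H=\|\nabla f(\mu)\|_1$. With probability at least $1-\delta$, Algorithm 3 returns an $\varepsilon$-accurate answer after*

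$$\tilde O\left(\frac{H^2}{\varepsilon^2}+\frac{n(LH)^{2/3}}{\varepsilon^{4/3}}+\frac{nL}{\varepsilon}+n\right)$$

*pulls. The hidden factor is $O(\log^5(2n)\log(2nr/\delta))$, where the number of rounds $r$ is at most logarithmic in the displayed sum.*

The middle term equals $(H^2/\varepsilon^2)^{1/3}(n^{3/2}L/\varepsilon)^{2/3}$. Up to logarithms, the $n^{3/2}$ rate of Baharav et al. thus holds for the whole class. When $H$ is small it improves by a further factor of $\sqrt n$.

### 6.2 Lower bound

The first three terms are all needed, already for the squared norm, where $L=2$ and $H=2\|\mu\|_1$.

**Proposition 1.** *Let $h\ge0$. Suppose an algorithm for $\|\mu\|_2^2$ returns an answer with error above $\varepsilon$ with probability at most $1/3$ at every $\mu$, and succeeds within $T$ pulls whenever $\|\mu\|_1\le h$. Then*

$$T\gtrsim\frac{h^2}{\varepsilon^2}+\frac{nh^{2/3}}{\varepsilon^{4/3}}+\frac n\varepsilon .$$

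Both results are proved in Appendix D.

## 7 Conclusions and Future Work

Symmetry and convexity together reduce the cost of function evaluation from nearly quadratic in $n$ to exactly $n\log^2n$. Evaluating the whole class costs only a constant factor more than evaluating one hard norm.

Several questions remain. We have not determined the optimal dependence on $\delta$, or whether the nonadaptive rate is $n\log^3n/\varepsilon^2$. Theorem 3 has logarithmic factors in its $H^2/\varepsilon^2$ term that the bound of Baharav et al. avoids. Finally, our results count pulls only. The constants are large, and we make no claim about the running time of the fitting and stopping steps.

## A Symmetric convex functions

**Lemma 1.** *We have*

$$d(x,y)=\sup_{\|g\|_2\le1}|\langle g^\downarrow,x^\downarrow-y^\downarrow\rangle|.\tag{2}$$

*Moreover, let $f$ be symmetric and convex with $L$-Lipschitz gradient, and let $g=\nabla f(x)$. If $(I_b)$ partitions $[n]$ and $d(x_{I_b},y_{I_b})\le\rho_b$ for all $b$, then*

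$$|f(y)-f(x)|\le\sum_b\rho_b\|g_{I_b}\|_2+\frac L2\sum_b\rho_b^2.\tag{3}$$

*Proof.* Let $g$ be a subgradient at $x$ of a symmetric convex $f$. Choose a permutation $\pi$ that orders $y$ like $g$. By the rearrangement inequality,

$$f(x)-f(y)=f(x)-f(\pi y)\le\langle g,x-\pi y\rangle\le\langle g^\downarrow,x^\downarrow-y^\downarrow\rangle.$$

For $f\in\mathcal F_n$ we have $\|g\|_2\le1$, which gives one inequality in (2). The other holds because $x\mapsto\langle g^\downarrow,x^\downarrow\rangle=\max_\pi\langle g,\pi x\rangle$ belongs to $\mathcal F_n$ when $\|g\|_2\le1$.

Applying this argument within blocks gives $f(x)-f(y)\le\sum_b\rho_b\|g_{I_b}\|_2$. For the reverse direction, (2) and the separating hyperplane theorem place $y_{I_b}$ within Euclidean distance $\rho_b$ of the convex hull of the permutations of $x_{I_b}$. Hence $y=\mathbb E[\pi x]+z$ for some random block-preserving permutation $\pi$ and some $z$ with $\|z_{I_b}\|_2\le\rho_b$. Convexity and symmetry give $f(y)\le\mathbb Ef(x+\pi^{-1}z)$, and smoothness gives (3). ∎

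**Lemma 2.** $d(x,y)\le3\|S(x)-S(y)\|_*+3\|S(-x)-S(-y)\|_*$.

*Proof.* Let $h$ be nonnegative and nonincreasing, with $h_{n+1}=0$. Put $e=S(x)-S(y)$, and let $k(j)$ be the first index of the $j$th dyadic block. Summation by parts gives

$$|\langle h,x^\downarrow-y^\downarrow\rangle|=\Big|\sum_k(h_k-h_{k+1})e_k\Big|\le\sum_jh_{k(j)}\max_{k\text{ in block }j}|e_k|.$$

For $j\ge1$, block $j-1$ has at least $2^{j-2}$ entries of $h$, each at least $h_{k(j)}$. So $\sum_j2^jh_{k(j)}^2\le5\|h\|_2^2$, and Cauchy–Schwarz bounds the display by $\sqrt5\|h\|_2\|e\|_*$. In (2), apply this to the positive part of $g^\downarrow$, and then to its reversed negative part with $-x,-y$ in place of $x,y$. ∎

**Lemma 3.** *Let $x,y\in[t_0,\infty)^n$, with $x_{(m)}=y_{(m)}=t_0$ for $m>n$. Put $u_j=\max(x_{(2^j)},y_{(2^j)})$ and $\Delta_j=\sup_{t\ge u_j}|\Phi_x(t)-\Phi_y(t)|$. For every $j_0\ge0$,*

$$\sum_{j\ge j_0}2^{-j}\max_{k\le\min(2^j,n)}(S_k(x)-S_k(y))^2\lesssim\sum_{j\ge j_0}2^{-j}\Delta_j^2 .$$

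*Proof.* Fix $k\le\min(2^j,n)$. Put $t^*=y_{(k)}$ and $u=\max(u_{j+1},t^*)$. By (1), and because $\Phi_y$ is nonincreasing,

$$S_k(x)\le ku+\Phi_x(u)\le S_k(y)+k(u-t^*)+\Delta_{j+1}.$$

Up to endpoints, $(t^*,u)$ is covered by the intervals $(\max(u_{m+1},t^*),u_m)$ with $m\ge j+1$. If the $m$th interval is nonempty, then $u_m>t^*\ge y_{(2^m)}$, so $u_m=x_{(2^m)}>t_0$. For $t$ in that interval, at least $2^m$ entries of $x$ and fewer than $k\le2^{m-1}$ entries of $y$ exceed $t$.

On that interval, therefore, $\Phi_x-\Phi_y$ has slope at most $-2^{m-1}$ and absolute value at most $\Delta_{m+1}$. Its length is at most $2^{2-m}\Delta_{m+1}$. Summing these lengths, and then exchanging $x$ and $y$, gives

$$2^{-j/2}|S_k(x)-S_k(y)|\le8\sum_{m>j}2^{-(m-j)/2}\big(2^{-m/2}\Delta_m\big).$$

Young's convolution inequality finishes the proof. ∎

## B Proofs for Algorithms 1 and 2

**Proof sketch.** Lemma 4 supplies the thresholds, Lemma 5 analyzes one arm, and Lemma 6 sums over arms uniformly in $t$. We then apply Lemma 3 and count pulls. Throughout, $n$ exceeds a universal constant.

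### B.1 Thresholds and single arms

**Lemma 4.** *Using $O(s^2p_sn)$ pulls in one batch, one can find $t_s$ such that, with probability at least $1-2^{-s}/100$,*

$$\#\{i:\mu_i>t_s\}\le4K_s,\qquad t_s\le\mu_{(\min(K_s,n))}+(p_sK_s)^{-1/2}.\tag{4}$$

*Proof.* If $s\le3$, then $4K_s\ge n$. Pull each arm once and subtract $\sqrt{2\log(800n)}$ from the smallest observation. The result is at most $\min_i\mu_i$ with the required probability.

If $s\ge4$, then $4K_s<n$. Put $h=(p_sK_s)^{-1/2}$ and sample $m=\lceil Csn/K_s\rceil$ arms uniformly with replacement, for a large constant $C$. Apply Chernoff bounds to the numbers of samples among the top $K_s$ and the top $4K_s$ arms, breaking ties in a fixed way. They show that the $\lceil2mK_s/n\rceil$th largest sampled mean lies in $[\mu_{(4K_s)},\mu_{(K_s)}]$, except with probability $2^{-s}/200$.

Estimate all sampled means to within $h/2$, with the same total failure probability. This takes $O(s/h^2)$ pulls per sample. Let $t_s$ be the corresponding order statistic of the estimates, plus $h/2$. ∎

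**Lemma 5.** *Run Algorithm 1 with $B\le4^M$ and $1\le\lambda\le2^M$. Let $\psi_i(t)=\phi_i(t)-(\mu_i-t)_+$, and let $V_i(u)$ be its total variation on $[u,\infty)$.*

*(a) The expected number of pulls is $O(pM)$ if $\mu_i\le t_0$, and is always $O(pMB)$.*

*(b) For all $t$, $|\mathbb E\psi_i(t)|\le(1+\lambda)2^{-M}p^{-1/2}$.*

*(c) For all $u\ge t_0$,*

$$p\,\mathbb EV_i(u)^2\lesssim Me^{-\lambda^2/8}+\mathbf 1\{\mu_i>u\}\left(1+\frac{M\lambda^2}{B}\right).$$

*Proof.* Generate all $X_\ell,X'_\ell$ in advance. The sequence $P_\ell$ depends only on $X=(X_\ell)$, is nonincreasing, and satisfies $4^{-\ell}\le P_\ell\le B4^{-\ell}$. For $\ell\le M$ we have $W_\ell=\mathbf 1\{U\le P_\ell\}/P_\ell$.

(a) Stage $\ell$ has expected cost $2p\,b_\ell$, where $b_\ell=4^\ell\mathbb EP_\ell\le B$. If $\mu_i\le t_0$, each test passes with probability below $1/8$, independently of the past. Then $b_{\ell+1}\le1+b_\ell/2$, so $b_\ell\le2$.

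(b) Rescale so that $p=1$. Put $c_\ell=W_\ell-W_{\ell+1}$. These coefficients are independent of $(Y_\ell)$, with $\mathbb Ec_\ell=0$ for $\ell<M$ and $\mathbb Ec_M=1$. Hence $\mathbb E\phi_i(t)=\mathbb E(Y_M-t)_+$, which gives (b).

(c) Put $v_\ell=\mathbb Ec_\ell^2$. Direct calculation gives

$$v_\ell=\mathbb E[1/P_{\ell+1}-1/P_\ell]\quad(\ell<M),\qquad v_M=1+\sum_{\ell<M}v_\ell .$$

In particular $v_\ell\le4^{\ell+1}$. If $\ell<m$ and $c_m\ne0$, then $|c_\ell|=1/P_{\ell+1}-1/P_\ell$. Since $\mathbb E[|c_m|\mid X]\le2$, it follows that $\mathbb E|c_\ell c_m|\le2v_\ell$.

Let $R_\ell\ge0$ be any functions of $Y_\ell$ with $\mathbb ER_\ell^2\le\kappa^24^{-\ell}$ on a set $I$ of stages. Expanding the square gives

$$\mathbb E\Big(\sum_{\ell\in I}|c_\ell|R_\ell\Big)^2\le5\kappa^2\sum_{\ell\in I}4^{-\ell}v_\ell.\tag{5}$$

We also use $\mathbb E(Z-z)_+^2\le e^{-z^2/2}$ for $z\ge0$.

If $\mu_i\le u$, then $\psi_i=\phi_i$ on $[u,\infty)$. Apply (5) with $R_\ell=(Y_\ell-u)_+$ and $\kappa^2=e^{-\lambda^2/2}$ to obtain (c).

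Now suppose $a=\mu_i-u>0$. The update rule implies

$$1/P_{\ell+1}-1/P_\ell\le4^{\ell+1}\big(1/B+\mathbf 1\{\text{test }\ell\text{ fails}\}\big).$$

Test $\ell$ fails with probability at most $\mathbb P(Z\le2-a2^\ell)$, and $\sum_\ell4^\ell\,\mathbb P(Z\le2-a2^\ell)\lesssim a^{-2}$. Using $B\le4^M$ in the case $\ell=M$, we get

$$\sum_{m\le\ell}v_m\lesssim4^\ell/B+a^{-2}\qquad(0\le\ell\le M).\tag{6}$$

Let $q\in\{0,\dots,M+1\}$ be the number of stages $\ell$ with $\lambda2^{-\ell}\ge2a$. Writing $h_y(t)=(y-t)_+$, we have

$$\psi_i=\sum_{\ell<q}c_\ell h_{Y_\ell}+\sum_{\ell\ge q}c_\ell(h_{Y_\ell}-h_{\mu_i})+(W_q-1)h_{\mu_i}.$$

We bound the mean squared total variation of each term on $[u,\infty)$.

- For the first, $Y_\ell-u$ is stochastically at most $2^{-\ell}(Z-\lambda/2)$. Applying (5) with $R_\ell=(Y_\ell-u)_+$ gives $O(Me^{-\lambda^2/8})$.
- The second is empty unless $q\le M$, in which case $2^{-q}<2a/\lambda$. Apply (5) with $R_\ell=|Y_\ell-\mu_i|$ and $\kappa^2=2\lambda^2$. By (6), the result is $O(M\lambda^2/B+\lambda^24^{-q}a^{-2})=O(M\lambda^2/B+1)$.
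- The third has total variation $a|W_q-1|$. This is zero if $q=0$, and is $a\le\lambda2^{-M-1}\le1$ if $q=M+1$. Otherwise its second moment is $a^2\sum_{\ell<q}v_\ell\lesssim\lambda^2/B+1$, by (6).

Adding the three bounds proves (c). ∎

**Lemma 6.** *For independent runs of Algorithm 1,*

$$\mathbb E\sup_{t\ge u}\Big(\sum_i(\psi_i(t)-\mathbb E\psi_i(t))\Big)^2\le16\sum_i\mathbb EV_i(u)^2 .$$

*Proof.* Symmetrization bounds the left side by $4\,\mathbb E\sup_{t\ge u}(\sum_i\xi_i\psi_i(t))^2$, where the $\xi_i$ are independent random signs. Condition on the functions $\psi_i$, and discard those with $V_i(u)=0$.

Each $\psi_i$ is continuous, piecewise linear, and zero for large $t$. Draw $\tau_i$ with density $|\psi_i'|/V_i(u)$ on $[u,\infty)$, and put $\zeta_i=-\operatorname{sign}\psi_i'(\tau_i)$. Then $\psi_i(t)=V_i(u)\,\mathbb E[\zeta_i\mathbf 1\{\tau_i>t\}]$.

By Jensen's inequality we may replace $\psi_i(t)$ by $V_i(u)\zeta_i\mathbf 1\{\tau_i>t\}$. Given the $\tau_i$, the supremum is now over partial sums of independent centered variables. Doob's inequality bounds its expectation by $4\sum_iV_i(u)^2$. ∎

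### B.2 The output is accurate

Condition on thresholds that satisfy (4) for every $s$, an event of probability at least $0.99$. Let $y^s$ have entries $\max(\mu_i,t_s)$, so that $\Phi_{y^s}=\Phi_\mu$ on $[t_s,\infty)$.

For $k\le\min(K_s,n)$, (4) gives $0\le S_k(y^s)-S_k(\mu)\le k(p_sK_s)^{-1/2}$. Apply Lemma 3 to $x^s$ and $y^s$ with $j_0=j_s$. Its right side is at most $2\mathcal E_s(x^s)+2\mathcal E_s(y^s)\le4\mathcal E_s(y^s)+2/p_s$. Consequently,

$$\|\widehat S-S(\mu)\|_*^2\lesssim\sum_s\big(\mathcal E_s(y^s)+1/p_s\big).\tag{7}$$

At most $\min(2^j,4K_s)$ means exceed $y^s_{(2^j)}$. By Lemma 5(b), the bias of $\widehat\Phi_s$ is at most $p_s^{-1/2}$. Lemmas 5(c) and 6 then give

$$p_s\,\mathbb E\mathcal E_s(y^s)\lesssim\sum_{j\ge j_s}2^{-j}\left[1+nJe^{-\lambda^2/8}+\min(2^j,4K_s)\Big(1+\frac{J\lambda^2}{B}\Big)\right].\tag{8}$$

For $s<s_*$ we have $2^{j_s}=K_s$, $\lambda^2=16s$ and $B=2^s$, so the right side is $O(1+Js2^{-s})$. For $s=s_*$ we have $\lambda^2=16(J+1)$ and $B\ge J^2$, so it is $O(J)$. Substituting into (7),

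$$\mathbb E\|\widehat S-S(\mu)\|_*^2\lesssim\varepsilon^2\Big(1+\sum_{s<s_*}\big(s^2/J+s^32^{-s}\big)\Big)\lesssim\varepsilon^2,$$

because $s_*^3\lesssim J$.

### B.3 Bounding the sample complexity

On (4), Lemma 5(a) bounds the expected cost of run $s$ by $O(p_sJ(n+K_s2^s))=O(p_sJn)$. This also covers its pilot, since $s^2\lesssim J$. As $\sum_sp_s\lesssim J/\varepsilon^2$, the total is $O(nJ^2/\varepsilon^2)$.

*Proof of Theorem 1.* Run Algorithm 2 for $\mu$ and, by negating observations, for $-\mu$. Call the outputs $\widehat S$ and $\widehat S'$. Let $\hat\mu$ minimize $\|S(x)-\widehat S\|_*+\|S(-x)-\widehat S'\|_*$. Abort and return $0$ if a batch would take the cost above a large constant times $nJ^2/\varepsilon^2$. By Markov's inequality and Lemma 2, $d(\hat\mu,\mu)\le C\varepsilon$ with probability at least $3/4$, for a universal $C$.

Make $O(\log(1/\delta))$ independent repetitions. Return an output that lies within $2C\varepsilon$ of more than half of the outputs, if there is one. With probability $1-\delta$, more than half lie within $C\varepsilon$ of $\mu$. Such an output then exists and is within $3C\varepsilon$ of $\mu$. Rescale $\varepsilon$ to finish. All runs proceed in parallel, in at most $M+2$ batches. ∎

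For the nonadaptive variant in Section 5.1, use only the run $s=1$, but with $j_1=0$, $B=1$ and $p_1=\lceil J^3/\varepsilon^2\rceil$. Then $P_\ell=4^{-\ell}$ regardless of the observations. The right side of (8) is $O(J^3)$, so the same argument gives cost $O(nJ^4/\varepsilon^2)$ at constant confidence.

## C Lower bound

**Proof sketch.** We first build the norm and reduce a testing problem to its evaluation. We then show that the test needs $\Omega(\log n)$ information, and bound the information supplied by $T$ pulls.

For convenience we use $n+1$ arms, one of which has a fixed mean. In this appendix $J=\lfloor(\log_2n)/104\rfloor$, and $o(1)$ refers to $n\to\infty$.

### C.1 The hard norm

Given a list $\mathcal C$ of points in $\{\pm1\}^J$, call $\theta\in\{\pm1\}^J$ *far* if $\#\{j:c_j=1,\theta_j=-1\}\ge J/8$ for every $c\in\mathcal C$.

**Lemma 7.** *For large $J$ there is a list $\mathcal C$ such that at least $99\%$ of all $\theta$ are far, and $|\mathbb E_{c\in\mathcal C}\prod_{j\in I}c_j|\le e^{-J/200}$ for every nonempty $I\subseteq[J]$.*

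*Proof.* Take $\lceil e^{J/64}\rceil$ independent uniform points. By Hoeffding's inequality, the second property fails with probability at most $2^{J+1}\exp(-e^{J/64-J/100}/2)=o(1)$.

For independent uniform $c$ and $\theta$, the count in the definition is $\mathrm{Bin}(J,1/4)$. It is below $J/8$ with probability at most $e^{-J/32}$. The expected fraction of points that are not far is therefore $o(1)$, and Markov's inequality applies. ∎

For $j\in[J]$, set

$$k_j=2^{26j},\qquad\alpha_j=2^{-j-10},\qquad\gamma_j=\frac1{\alpha_j\sqrt{k_j}}\le\frac14 .$$

Note that $k_J\le n^{1/4}$. Put $\alpha_{J+1}=0$ and $\bar S_j=\sum_{l\le j}k_l(\alpha_l-\alpha_{j+1})+2k_j\alpha_{j+1}$. Choose $R\ge1$ large enough that all the numbers

$$\beta_c=1-\sum_{j:c_j=1}\left(\frac1{\sqrt{k_j}}+\frac{\bar S_j/\sqrt{k_j}+1/2}{R}\right)$$

lie in $[1/2,1]$. For $y\in\mathbb R^{n+1}$ define

$$f^\star(y)=\frac1{3\sqrt J}\max_{c\in\mathcal C}\Big\{\beta_c\|y\|_\infty+\sum_{j:c_j=1}\frac{S_{2k_j+1}(|y|)}{\sqrt{k_j}}\Big\}.$$

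This is a maximum of positive combinations of top-$k$ norms, so it is a symmetric norm. Each expression in braces equals $\langle g,|y|^\downarrow\rangle$ for a vector $g$ with

$$\|g\|_2\le1+\Big(\sum_{j,l}\frac{3\min(k_j,k_l)}{\sqrt{k_jk_l}}\Big)^{1/2}\le3\sqrt J.$$

Hence $f^\star$ is 1-Lipschitz. For $x\in[0,1]^n$, put $z_j(x)=(S_{2k_j}(x)-\bar S_j)/\sqrt{k_j}$. The choice of $\beta_c$ gives

$$3\sqrt J\,f^\star(R,x)=R+\max_{c\in\mathcal C}\sum_{j:c_j=1}\big(z_j(x)-\tfrac12\big).\tag{9}$$

### C.2 Reduction to testing

Given $\theta\in\{\pm1\}^J$, assign each $i\in[n]$ an independent *type*. It has type $j\in[J]$, with $x_i=\alpha_j$, with probability

$$\pi_j(\theta)=\frac{k_j}n(1+\gamma_j\theta_j).$$

Otherwise it has type $0$ and $x_i=0$. The instance is $\mu=\eta\cdot(R,x)$, where $\eta=90\varepsilon/\sqrt J$. Write $a_j=\eta\alpha_j$.

Let $N_j$ count the arms of type $j$, and put $D_j=\alpha_j(N_j-k_j)/\sqrt{k_j}$. This variable has mean $\theta_j$ and variance at most $2\alpha_j^2$. By Chebyshev's inequality, with probability at least $0.99$ we have $|D_j-\theta_j|\le0.01$ for all $j$.

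On this event $|N_j-k_j|\le k_j/2$ for all $j$. The $2k_j$ largest entries of $x$ therefore consist of all entries of types $1,\dots,j$ and some entries equal to $\alpha_{j+1}$. Thus

$$z_j(x)=\sum_{l\le j}D_l\,2^{-13(j-l)}\Big(1-\frac{\alpha_{j+1}}{\alpha_l}\Big).$$

It follows that $|z_j-\theta_j/2|\le0.01$ for $j<J$, and $|z_J-\theta_J/2|\le1$.

The maximum in (9) is then at least $-J/100-1$ if $\theta\in\mathcal C$, and at most $-J/8+J/100+1$ if $\theta$ is far. For large $J$ these bounds differ by at least $J/10$. The corresponding values of $f^\star(\mu)$ differ by at least $3\varepsilon$.

Take an algorithm that succeeds within $T$ pulls everywhere, and halt it after $T$ pulls. Let $\tau_i$ be its number of pulls of arm $i$, let $\Sigma_i$ be the sum of those observations, and put

$$\Lambda_{ij}=\exp(a_j\Sigma_i-a_j^2\tau_i/2).$$

Fix $A\in[4,n^{1/8}]$. After the algorithm stops, reveal a flag $G_i$ for each $i\in[n]$. Set $G_i=j$ if arm $i$ has type $j\ge1$ and $\Lambda_{ij}\ge A$, and set $G_i=0$ otherwise.

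Let $\mathsf P_\theta$ be the joint law of the private randomness, the transcript and the flags. Let $\mathsf Q$ and $\mathsf Q_{\mathcal C}$ be its averages over $\{\pm1\}^J$ and over $\mathcal C$. Comparing the answer with the midpoint of the gap gives

$$\mathrm{TV}(\mathsf Q,\mathsf Q_{\mathcal C})\ge\big(\tfrac23-0.01\big)-\big(\tfrac13+0.02\big)>0.3.\tag{10}$$

### C.3 The test needs information about many bits

As reference measure, take the law of the run when $x=0$, with counting measure on the flags. The density of $\mathsf P_\theta$ is $\prod_i\ell_i(\theta)$, where

$$\ell_i(\theta)=\begin{cases}\pi_j(\theta)\Lambda_{ij}\mathbf 1\{\Lambda_{ij}\ge A\},&G_i=j\ge1,\\ 1+w_i(\theta),&G_i=0,\end{cases}$$

and

$$w_i(\theta)=\sum_j\pi_j(\theta)\big(\Lambda_{ij}\mathbf 1\{\Lambda_{ij}<A\}-1\big).$$

Each $w_i$ is affine in $\theta$, and $|w_i|\le2Ak_J/n\le2n^{-5/8}$. Replacing every $1+w_i$ by $e^{w_i}$ changes the log-likelihood by at most $4n^{-1/4}$. It also makes the likelihood a product over the coordinates of $\theta$.

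Under the uniform prior, the posterior of $\theta$ is therefore within a factor $1\pm o(1)$ of a product distribution, uniformly in the data. Let $m\in[-1,1]^J$ be the mean of that product distribution. Expanding the product and using Lemma 7,

$$\frac{d\mathsf Q_{\mathcal C}}{d\mathsf Q}\ge(1-o(1))\,\mathbb E_{c\in\mathcal C}\prod_j(1+m_jc_j)\ge(1-o(1))\big(1-e^{-J/200+\|m\|_1}\big).$$

By (10), $\mathsf Q(\|m\|_1>J/400)\ge0.3-o(1)$. Hence $\mathbb E_{\mathsf Q}\|m\|_1\gtrsim J$.

Let $\theta^{(j)}$ be $\theta$ with bit $j$ flipped, and put

$$\mathcal I=\mathbb E_\theta\sum_j\mathrm{KL}(\mathsf P_\theta\|\mathsf P_{\theta^{(j)}}),$$

with $\theta$ uniform. The true posterior mean of $\theta_j$ is $m_j+o(1)$. Its expected absolute value is the total variation distance between the laws given $\theta_j=1$ and given $\theta_j=-1$. Convexity of total variation, Pinsker's inequality and Cauchy–Schwarz now give $\mathbb E_{\mathsf Q}\|m\|_1\le\sqrt{J\mathcal I/2}+o(J)$. Therefore

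$$\mathcal I\gtrsim J.\tag{11}$$

### C.4 Pulls cannot be shared between scales

**Lemma 8.** *Let $X$ be a standard Brownian motion and $\tau$ a bounded stopping time. Let $a_1>0$, $a_{j+1}=a_j/2$, and $\Lambda_j(t)=\exp(a_jX(t)-a_j^2t/2)$. For $A\ge4$,*

$$\sum_ja_j^{-2}\,\mathbb E\big[\Lambda_j(\tau)\mathbf 1\{\Lambda_j(\tau)\ge A\}\big]\le108\,\mathbb E\tau .$$

*If $\tau$ is deterministic, the left side is $O(\tau/\log A)$.*

*Proof.* Choose a convex $C^2$ function $\chi$ that vanishes on $(-\infty,2]$, with $\chi''$ supported in $[2,3]$, bounded by $2$, and of integral $1$. Then $\chi(y)\ge y/4$ for $y\ge4$. Since $d\Lambda_j=a_j\Lambda_j\,dX$ and $\chi(1)=0$, Itô's formula gives

$$a_j^{-2}\,\mathbb E\chi(\Lambda_j(\tau))\le9\,\mathbb E\int_0^\tau\mathbf 1\{2\le\Lambda_j(t)\le3\}\,dt.$$

At any time, at most three indices have $\Lambda_j(t)\in[2,3]$. To see this, let $l$ be the smallest. Then $a_lt<2X(t)$, so every $j>l$ satisfies

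$$a_jX(t)/2\le\log\Lambda_j(t)\le a_jX(t).$$

Any further index must therefore have $a_jX(t)\in[\log2,2\log3]$. The ratio of these endpoints is below $4$, so there are at most two such indices. Summing over $j$ proves the first claim, with constant $4\cdot9\cdot3$.

For deterministic $\tau>0$, put $v_j=a_j^2\tau$. The $j$th expectation equals $\mathbb P(v_j/2+\sqrt{v_j}Z\ge\log A)$. For indices with $v_j\ge\log A$, bound this probability by $1$. Their geometric sum contributes $O(\tau/\log A)$. For the other indices, the probability is at most $\exp(-\log^2A/(8v_j))\le64v_j^2/\log^4A$. These contribute $O(\tau/\log^3A)$. ∎

*Proof of Theorem 2.* Fix $\theta$ and $j$, and put $r_i=\ell_i(\theta^{(j)})/\ell_i(\theta)$. Multiplying $\mathsf P_\theta$ by $r_i$ gives the law of the experiment in which only arm $i$ draws its type according to $\theta^{(j)}$. Hence $r_i$ has mean $1$ under $\mathsf P_\theta$. Also $r_i\ge1/2$, and $-\log r\le1-r+(r-1)^2$ in that range. Thus

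$$\mathrm{KL}(\mathsf P_\theta\|\mathsf P_{\theta^{(j)}})=\sum_i\mathbb E[-\log r_i]\le\sum_i\mathbb E(r_i-1)^2.\tag{12}$$

We have $|r_i-1|\le3\gamma_j$ if $G_i=j$, and $|r_i-1|\le5n^{-5/8}$ if $G_i=0$. Otherwise $r_i=1$. So (12) is at most $9\gamma_j^2\sum_i\mathsf P_\theta(G_i=j)+25n^{-1/4}$.

Let $\mathbb E^{i}$ denote expectation given $\theta$ and given that arm $i$ has type $0$. A change of measure gives

$$\mathsf P_\theta(G_i=j)=\pi_j(\theta)\,\mathbb E^i[\Lambda_{ij}\mathbf 1\{\Lambda_{ij}\ge A\}].$$

Since $\gamma_j^2\pi_j(\theta)\le2\eta^2/(na_j^2)$, we obtain

$$\sum_j\mathrm{KL}(\mathsf P_\theta\|\mathsf P_{\theta^{(j)}})\le\frac{18\eta^2}n\sum_i\sum_ja_j^{-2}\,\mathbb E^i[\Lambda_{ij}\mathbf 1\{\Lambda_{ij}\ge A\}]+o(1).$$

Condition further on the private randomness and on the complete observation sequences of all other arms. Represent the observations of arm $i$ as unit increments of a Brownian motion. Then $\tau_i$ is a bounded stopping time, so Lemma 8 applies. Type $0$ has probability at least $1/2$, which gives $\sum_i\mathbb E^i\tau_i\le2T$.

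With $A=4$ we obtain $\mathcal I\lesssim\eta^2T/n+o(1)$. Together with (11), this yields

$$T\gtrsim nJ/\eta^2\asymp n\log^2n/\varepsilon^2 .$$

For a nonadaptive algorithm, $\tau_i$ is deterministic given the private randomness. Taking $A=n^{1/8}$ and using the second part of Lemma 8 gains a further factor of $\log n$. ∎

## D Proofs for Algorithm 3

### D.1 Algorithm terminates correctly

With probability at least $1-\delta$, steps 1 and 3 meet their guarantees in every round. We work on this event. The true $\mu$ is among the vectors checked in step 4, so any returned answer is $\varepsilon$-accurate.

### D.2 Bounding the sample complexity

*Proof of Theorem 3.* Put $g=\nabla f(\mu)$ and $w=\sqrt{n/T}$. Swapping coordinates $i$ and $j$ of $\mu$ swaps the same coordinates of the gradient. Convexity then gives $(g_i-g_j)(\mu_i-\mu_j)\ge0$, and smoothness gives $|g_i-g_j|\le L|\mu_i-\mu_j|$. Hence

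$$g_i-g_j\le L(\mu_i-\mu_j)_+.$$

If $i\in I_b$, at least $2^b$ arms $j$ have $x_j\ge x_i$. Each satisfies $g_i\le g_j+2Lw$, so averaging gives $g_i\le H2^{-b}+2Lw$. The arms ranked below $i$ give the same bound for $-g_i$. Therefore

$$\|g_{I_b}\|_2^2\le H\|g_{I_b}\|_\infty\le H^22^{-b}+2LHw .$$

Every $y$ checked in step 4, including $\hat\mu$, has $d(y_{I_b},\mu_{I_b})\le2\rho_b$. By (3),

$$|f(y)-f(\mu)|\lesssim\frac{H\log(2n)}{\sqrt T}+\sqrt{LH}\Big(\frac nT\Big)^{3/4}+\frac{Ln}T .$$

The algorithm thus stops once $T$ exceeds a constant times

$$\frac{H^2\log^2(2n)}{\varepsilon^2}+\frac{n(LH)^{2/3}}{\varepsilon^{4/3}}+\frac{nL}\varepsilon.$$

Since $|I_b|/\rho_b^2\le2T$, round $r$ costs $O(T\log^3(2n)\log(2nr/\delta))$. Summing over the doubling rounds, which begin at $T=2n$, proves the theorem. ∎

### D.3 Proof of Proposition 1

Halt the algorithm after $T$ pulls. In each comparison below, its guarantees force the two transcript laws to have total variation distance at least $0.3$, and hence KL divergence $\Omega(1)$.

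First compare $0$ with $\sqrt{3\varepsilon}\,e_i$, where $e_i$ is the basis vector of the arm with the fewest expected pulls at $0$. The divergence is at most $3\varepsilon T/(2n)$, so $T\gtrsim n/\varepsilon$.

If $h>0$, compare $he_1$ with $(h+2\varepsilon/h)e_1$. The divergence is at most $2\varepsilon^2T/h^2$, so $T\gtrsim h^2/\varepsilon^2$.

Now put $k=(h^2/(16\varepsilon))^{2/3}$. The three claimed terms have orders $k^{3/2}/\varepsilon$, $n\sqrt k/\varepsilon$ and $n/\varepsilon$. It remains only to prove the middle bound when $6400\le k\le n/4$.

Let $a=(\varepsilon/\sqrt k)^{1/2}$, $\pi=k/n$ and $\gamma=40/\sqrt k$. Consider two priors under which each mean independently equals $a$ with probability $\pi$ or $\pi(1+\gamma)$, respectively, and equals $0$ otherwise. With probability at least $0.99$, the number of nonzero means is within $15\sqrt k$ of $k$ under the first prior, and within $15\sqrt k$ of $k+40\sqrt k$ under the second. On these events $\|\mu\|_1\le2ka\le h$, and the squared norms under the two priors differ by at least $10\varepsilon$.

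Put $\Lambda_i=\exp(a\Sigma_i-a^2\tau_i/2)$. The likelihood ratio of the transcripts is $\prod_ir_i$, where

$$r_i=1+\frac{\gamma\pi(\Lambda_i-1)}{1-\pi+\pi\Lambda_i}\ge\frac12 .$$

Let $\mathbb E^i$ denote expectation under the first prior given $\mu_i=0$. As in (12), the divergence is at most

$$\gamma^2\pi^2\sum_i\mathbb E^i\frac{(\Lambda_i-1)^2}{1-\pi+\pi\Lambda_i}\le\gamma^2\pi\sum_i\mathbb E^i\frac{(\Lambda_i-1)^2}{1+\Lambda_i}.$$

For $y>0$ we have $(y-1)^2/(1+y)\le2(\sqrt y-1)^2\le2(y-1-\log y)$. Optional stopping gives $\mathbb E^i[\Lambda_i-1-\log\Lambda_i]=a^2\,\mathbb E^i\tau_i/2$, and again $\sum_i\mathbb E^i\tau_i\le2T$. The divergence is therefore at most $2\gamma^2\pi a^2T=3200\,a^2T/n$. It follows that

$$T\gtrsim n/a^2=n\sqrt k/\varepsilon\asymp nh^{2/3}/\varepsilon^{4/3}.\qquad∎$$
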